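# Erasure recovery matrices as fingerprints: how many encoders can share a decoder?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Larson, Scholze and Sun proposed identifying the senders who share a decoding frame by keeping an erasure recovery matrix on file for each of them. We study how many senders such a library can hold. Fix $n\ge2$ and $N>2n$. Consider frames of length $N$ for $\mathbb R^n$ and recovery matrices with $n$ rows, all of bounded norm. Suppose that each recovery matrix, composed with the analysis operator of any other sender, has determinant at least $\delta$ in absolute value. We prove that there are at most $\delta^{-N/2-o(1)}$ senders as $\delta\to0$. When $n$ divides $N$, we construct libraries of $\delta^{-N/2+o(1)}$ senders, so the exponent is sharp. The construction uses division algebras over number fields. The upper bound combines the double large sieve with a positivity property of stable processes.

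*Keywords:* Frames; Erasure recovery matrices; Authentication; Division algebras; Incidence lower bounds

## 1. Introduction

A redundant decoding frame has many duals, so one receiver can serve many senders who use different encoding frames. To repair erasures, the receiver also needs an erasure recovery matrix for each sender [9]. Han, Larson, Scholze and Sun [8] showed that this matrix can be chosen so that it does not determine the encoder, while erasure recovery remains stable.

Section 8 of [8] proposes using these matrices as fingerprints. The receiver applies each matrix on file to the received coefficients, and the one that annihilates them identifies the sender. Preliminary experiments mentioned there indicate that sufficiently random matrices work. At finite precision, however, every wrong matrix must leave a detectable residual, and this limits the size of the library. Our goal is to find the limit.

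We consider frames $G_i$ of length $N$ for $\mathbb R^n$, where $n\ge2$ and $N>2n$. The recovery matrices $M_i$ have $n$ rows, the fewest that can distinguish two senders on every nonzero signal. We assume that all norms are bounded and that $|\det(M_iG_j^*)|\ge\delta$ for $i\ne j$.

Three bounds are readily available. Independent uniformly random choices accommodate only $O(\delta^{-1})$ senders (Remark 3.3). Division algebra codes with nonvanishing determinant [5,14] give order $\delta^{-n}$. A packing argument allows at most $O(\delta^{-(N-n)})$. We show that the exponent never exceeds $N/2$, and equals $N/2$ when $n$ divides $N$. The main experiments of [8] use $n=250$, $N=1000$ and recovery matrices with $250$ rows. For those dimensions the three exponents above are $1$, $250$ and $750$, and the true one is $500$.

The closest earlier work concerns $n=1$, $N=3$, where the question is the minimal distance problem for point–line pairs in the plane. Cohen, Pohoata and Zakharov [4] proved the upper exponent $3/2$. Pohoata [12], building on [10], proved that it is sharp. For lines in three dimensions, see [11]. We know of no earlier treatment of the determinant problem for $n\ge2$.

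Our construction carries Pohoata's number field argument over to division algebras. From [4] we take the rescaling of an extremal configuration and the use of a high–low estimate (cf. [7]). The main step in [4] is an analysis of Lipschitz functions of two scale parameters. Here the rescalings range over $GL_n\times GL_n$, and we replace that step with a positive definite kernel and a joint estimate for the two residuals of a pair of senders.

Section 2 introduces libraries and coordinates for them. Section 3 gives the construction (Theorem 3.1). Sections 4 and 5 contain the analytic estimates, and Section 6 proves the upper bound (Theorem 6.1).

## 2. Frames and fingerprints

Throughout, scalars are real, $n\ge2$, and $d=N-2n\ge1$. We identify a frame with its $n\times N$ synthesis matrix $G$. It is dual to $F$ if $FG^*=I$.

Following [8], an $n\times N$ matrix $M$ is an *$n$-erasure recovery matrix* for $G$ if $MG^*=0$ and any $n$ columns of $M$ are independent. It is *encoding frame protected* if $\ker M$ properly contains the range of $G^*$. This is automatic here, since $N-n>n$.

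**Definition 2.1.** A *library* of size $U\ge2$ is a family $(G_i,M_i)_{i=1}^U$ of pairs of $n\times N$ matrices of rank $n$ with $M_iG_i^*=0$. Its *margin* is
$$\min_{i\ne j}|\det(M_iG_j^*)|.$$
It is a *fingerprint library for $F$* if every $G_i$ is dual to $F$ and every $M_i$ is an $n$-erasure recovery matrix for $G_i$.

**Remark 2.2.** The test in [8] erases a set $\Lambda$ of received coefficients and reconstructs them using $M_i$. If $|\Lambda|=n$ and sender $j$ encoded $f$, the discrepancy is $(M_i)_\Lambda^{-1}M_iG_j^*f$. Thus the test measures the residual $M_iG_j^*f$.

The signals with residual at most $t$ form an ellipsoid whose volume is $t^n/|\det(M_iG_j^*)|$ times that of the unit ball. The margin therefore measures exactly the largest volume of signals on which two senders are confused. If $M_i$ had fewer than $n$ rows, some nonzero signal would have residual zero.

Let $\mathbb G$ be the group of block matrices
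$$g=(X,\Xi,Y):=\begin{pmatrix}I_n&0&0\\X&I_d&0\\Y&\Xi&I_n\end{pmatrix},$$
and let $\mathbb G_R$ be the open set where $\|X\|,\|\Xi\|,\|Y\|<R$. Write $\Theta_g$ for the first block column of $g$, and $M_g=(\Xi X-Y,\,-\Xi,\,I)$ for the last block row of $g^{-1}$. Then $M_g\Theta_g=0$, and
$$A(g,g'):=M_g\Theta_{g'}=Y'-Y-\Xi(X'-X),\qquad g^{-1}g'=(X'-X,\ \Xi'-\Xi,\ A(g,g')).\tag{1}$$
For $B,C\in GL_n$, the map $\alpha_{B,C}(X,\Xi,Y)=(XB,C\Xi,CYB)$ is an automorphism, and
$$A\big(g_0\alpha_{B,C}(g),\,g_0\alpha_{B,C}(g')\big)=C\,A(g,g')\,B.\tag{2}$$
The *margin* of a finite subset of $\mathbb G$ is the minimum of $|\det A(g,g')|$ over ordered pairs of distinct elements.

**Lemma 2.3.**

(1) *A library of size $U$ and margin $\delta>0$, with all norms at most $b$, yields a subset of $\mathbb G_1$ with at least $c(n,N)U$ elements and margin at least $b^{-2n}\delta$.*

(2) *Let $G_0$ be dual to $F$, and let $M_0$ be an $n\times N$ $n$-erasure recovery matrix for $G_0$. For every neighborhood of $(G_0,M_0)$ there is $\theta>0$ such that each finite subset of $\mathbb G_\theta$ yields a fingerprint library for $F$ in that neighborhood, with the same size and margin.*

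**Proof.** (1) The flags $(\operatorname{ran}\Theta_g\subset\ker M_g)$, $g\in\mathbb G_1$, form an open subset of the compact manifold of flags with dimensions $n$ and $N-n$. Finitely many orthogonal images of this set cover the manifold. After an orthogonal change of coordinates, a fixed proportion of the library therefore has $G_i^*=\Theta_{g_i}B_i$ and $M_i=C_iM_{g_i}$ with $g_i\in\mathbb G_1$. Since $B_i$ and $C_i$ are blocks of $G_i^*$ and $M_i$, their determinants are at most $b^n$ in absolute value.

(2) The $2n$ rows of $F$ and $M_0$ are independent, as one sees by applying $G_0^*$ to a linear relation. Hence there is $T\in GL_N$ with first block column $G_0^*$ such that $FT=(I,0,0)$ and $M_0T=(0,0,I)$. Assign to $g$ the analysis operator $T\Theta_g$ and the recovery matrix $M_gT^{-1}$. We have $FT\Theta_g=I$, and the cross products are $A(g,g')$. The identity element gives $(G_0,M_0)$, and independence of every $n$ columns is an open condition. $\square$

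## 3. Constructions of fingerprint libraries

**Theorem 3.1.** *Let $n\ge2$, $N>2n$ and $N_0=n\lfloor N/n\rfloor$. Let $G_0$ be dual to $F$, with an $n\times N$ $n$-erasure recovery matrix $M_0$. Fix $\eta>0$ and a neighborhood of $(G_0,M_0)$. For all sufficiently small $\delta$, this neighborhood contains a fingerprint library for $F$ with margin at least $\delta$ and size at least $\delta^{-N_0/2+\eta}$.*

The proof requires a lemma.

**Lemma 3.2.** *For every integer $r\ge1$ there is a $\mathbb Q$-subalgebra $\mathcal D\subset\mathbb R^{n\times n}$ which is a division algebra of dimension $q=rn^2$, with the following property. It contains an order $\mathcal O$ with a $\mathbb Z$-basis $\omega_1,\dots,\omega_q$ such that each nonzero $a\in\mathcal O$ with coordinates at most $H$ in absolute value satisfies $|\det a|\gtrsim H^{-n(r-1)}$.*

**Proof.** Let $\mathbb K=\mathbb Q(2^{1/r})\subset\mathbb R$. By the classification of central simple algebras over number fields [13, §32], there is a central division algebra over $\mathbb K$ of dimension $n^2$ with local invariants $1/n$ and $-1/n$ at two finite places and $0$ elsewhere. It splits over $\mathbb R$, so it embeds in $\mathbb R^{n\times n}$, and its reduced norm becomes the determinant.

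Take any order. For nonzero $a$ in it, $\det a$ is a nonzero algebraic integer of $\mathbb K$. It is given by a fixed form of degree $n$ in the coordinates of $a$, with coefficients in $\mathbb K$. Its $r$ conjugates are therefore $O(H^n)$, and their product is a nonzero integer. $\square$

**Proof of Theorem 3.1.** Fix $r$ with $1/(nr)<\eta$. Let $\ell:\mathcal D\to\mathbb Q$ be the coefficient of $\omega_1$. The pairing $\ell(ab)$ is nondegenerate because $\mathcal D$ is a division algebra. Choose $\omega_i^\vee\in\mathcal D$ with $\ell(\omega_i^\vee\omega_j)=1$ for $i=j$ and $0$ otherwise. Choose an integer $c>0$ with all $c\omega_i^\vee\in\mathcal O$.

Put $m=\lfloor d/n\rfloor$ and let $H$ be a large integer. Take $x\in\mathbb Z^{m\times q}$ with entries in $[0,H]$, and integers $y_2,\dots,y_q\in[0,H^2]$. Set
$$X_j=\sum_i x_{ji}\omega_i,\qquad \Xi_j=2c\sum_i x_{ji}\omega_i^\vee,\qquad Y=c|x|^2\omega_1+\sum_{i\ge2}y_i\omega_i .$$
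Let $X$ be the block column formed by the $X_j$, and $\Xi$ the block row formed by the $\Xi_j$. Pad them with zeros if $n\nmid d$.

For two such elements $g,g'$, the matrix $A(g,g')$ lies in $\mathcal O$ and has coordinates $O(H^2)$. Moreover,
$$\ell(A(g,g'))=c|x'|^2-c|x|^2-2c\,x\cdot(x'-x)=c|x'-x|^2.$$
Thus $A(g,g')\ne0$ when $x\ne x'$. When $x=x'$ and $y\ne y'$, it equals $Y'-Y\neq0$. By Lemma 3.2, the margin is $\gtrsim H^{-2n(r-1)}$.

Apply $\alpha_{B,C}$ with $B=C=(\theta'/H)I$, where $\theta'$ is a small constant. The resulting set lies in the set $\mathbb G_\theta$ of Lemma 2.3(2) and has margin $\gtrsim H^{-2nr}$. Its size is at least
$$H^{mq+2(q-1)}=H^{rnN_0-2}.$$
Choosing $H$ to be a small multiple of $\delta^{-1/(2nr)}$ gives margin at least $\delta$ and size $\gtrsim\delta^{-N_0/2+1/(nr)}$. $\square$

**Remark 3.3.**

(1) The library inherits every open property of $(G_0,M_0)$. Suppose $F$ is Parseval and the restricted isometry constant of $M_0$ of order $s$ is less than $\delta_0<1$. Then every sender has the sparse noise amplification bound $2/(1-\delta_0)$ of [8, Lemma 6.3].

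(2) Independent random choices give much smaller libraries. Let $N\ge3n$ and let $F$ be Parseval. In the manner of Construction Algorithm 3 of [8], put $G_i=F+K_i$, where the rows of $K_i$ and $M_i$ form a uniformly random orthonormal system in $\ker F$, independently for each $i$. Then $M_iG_j^*$ is an $n\times n$ corner of a Haar orthogonal matrix of order $N-n$. Its density is bounded below near $0$, so its determinant lies in $(-\delta,\delta)$ with probability at least $c\delta$. Considering disjoint pairs shows that the margin is at least $\delta$ with probability at most $(1-c\delta)^{\lfloor U/2\rfloor}$.

## 4. Regular measures

Fix $0<\kappa<1/2$ and put $\gamma=N/2+\kappa$. In Sections 4 and 5, implied constants depend only on $n,N,\kappa$ and the radii of the fixed bounded sets involved. We write $e(x)=e^{2\pi ix}$, and $|\nu|$ for the total mass of a positive measure $\nu$.

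**Definition 4.1.** A *cell* is a set $Q=g_0\alpha_{B,C}(\mathbb G_1)$ with $g_0\in\mathbb G$ and $B,C\in GL_n$. Its *size* is $|Q|=|\det B\det C|$. A finite measure $\nu$ is *$(K,\rho)$-regular* if $\nu(Q)\le K(|Q|+\rho)^\gamma$ for every cell. It is *$K$-regular* if this holds with $\rho=0$.

Since $\mathbb G_R$ is covered by finitely many left translates of $\mathbb G_1$, the same bound holds for $g_0\alpha_{B,C}(\mathbb G_R)$, up to a constant.

Put $\mathcal A_1=\{u\in\mathbb R^n:|u|\le1\}$ and $\mathcal A_\lambda=\{u:\lambda/2<|u|\le\lambda\}$ for $\lambda=2,4,8,\dots$. Also put
$$\mathcal V_R=\{v\in\mathbb R^n:1\le v_1\le2,\ |v|\le R\}.$$

**Lemma 4.2.** *Let $\nu$ be $(K,\rho)$-regular, and let $\lambda,\mu\ge1$ be dyadic with $\lambda\mu\rho\le2$. Fix $g\in\mathbb G$, $u\in\mathcal A_\lambda$, $v\in\mathcal V_R$ and a bounded set $\Omega\subset\mathbb R^n$. Consider the elements $gh$, where $h=(X,\Xi,Y)\in\mathbb G_R$ satisfies*
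$$u^*\Xi=O(1),\qquad u^*Y=O(1),\qquad Xv=O(1/\mu),\qquad Yv\in\Omega .$$
*Their $\nu$-measure is*
$$\lesssim K(\lambda\mu)^{-\gamma}\lambda\mu^n\operatorname{vol}(\Omega+\Omega_0),\qquad \Omega_0=\{z:|z|\le1/\mu,\ |u\cdot z|\le1/\mu\}.$$

**Proof.** The symmetric convex body $\Omega_0$ has volume comparable to $1/(\lambda\mu^n)$. So $\Omega$ is covered by $O(\lambda\mu^n\operatorname{vol}(\Omega+\Omega_0))$ translates of it.

Suppose $h$ and $\tilde h$ satisfy the conditions, with $Yv$ and $\tilde Yv$ in the same translate. By (1), the element $h^{-1}\tilde h=(X_1,\Xi_1,Y_1)$ is bounded and satisfies
$$u^*\Xi_1,\ u^*Y_1=O(1),\qquad X_1v,\ Y_1v,\ u^*Y_1v=O(1/\mu).$$
Let $B$ contract the direction of $v$ by $1/\mu$, and let $C$ contract that of $u$ by $1/\lambda$, each fixing the orthogonal complement. The displayed bounds give $h^{-1}\tilde h\in\alpha_{B,C}(\mathbb G_{O(1)})$. Each translate therefore contributes $O(K(\lambda\mu)^{-\gamma})$. $\square$

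We use the double large sieve of Bombieri and Iwaniec [2, Lemma 2.4]. The following form for measures follows from the form for finite sums by approximation.

**Lemma 4.3.** *Let $\xi,\zeta$ be finite complex measures on $\mathbb R^L$, supported in the boxes $|p_i|\le P_i$ and $|q_i|\le Q_i$ respectively. Then*
$$\Big|\iint e(p\cdot q)\,d\xi(p)\,d\zeta(q)\Big|^2\lesssim_L\ \mathcal P\,\mathcal Q\prod_{i=1}^L(1+P_iQ_i).$$
*Here $\mathcal P$ is the measure of the pairs with $|p_i-\tilde p_i|\le1/Q_i$ for all $i$, taken with respect to two copies of the variation of $\xi$. Likewise $\mathcal Q$ is the measure, for $\zeta$, of the pairs with $|q_i-\tilde q_i|\le1/P_i$ for all $i$.*

Two observations will bound $\mathcal P$ and $\mathcal Q$. Let $g$ and $\tilde g=gh$ be bounded, with $h=(X,\Xi,Y)$. Since $M_g\tilde g=(Y,\Xi,I)$ and $M_{\tilde g}\tilde g=(0,0,I)$,
$$M_g^*u-M_{\tilde g}^*\tilde u=O(1)\quad\Longrightarrow\quad u-\tilde u,\ u^*\Xi,\ u^*Y=O(1).\tag{3}$$
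Next let $\mu_1,\dots,\mu_n\le\mu$. Suppose that the first $N-n$ coordinates of $\Theta_gv-\Theta_{\tilde g}\tilde v$ are $O(1/\mu)$, and that the last $n$ are $O(1/\mu_1),\dots,O(1/\mu_n)$. Reading the three blocks in order and using (1) gives
$$v-\tilde v=O(1/\mu),\qquad Xv=O(1/\mu),\qquad (Yv)_i=O(1/\mu_i).\tag{4}$$

Fix a Schwartz function $\chi\ge0$ on $\mathbb R^n$ with integral $1$ and with $\hat\chi$ supported in the unit ball. Define
$$J_\nu(\rho)=\iint\int_{\mathcal V_3}\rho^{-n}\chi\big(A(g,g')v/\rho\big)\,dv\,d\nu(g)\,d\nu(g').$$
This measures the density of residuals at $0$, at resolution $\rho$. The next proposition is our high–low estimate.

**Proposition 4.4.** *If $\nu$ is $(K,\rho')$-regular and supported in $\mathbb G_R$, and $0<\rho'\le\rho\le1$, then*
$$|J_\nu(\rho)-J_\nu(\rho')|\lesssim K|\nu|\rho^\kappa .$$
*For $K$-regular $\nu$, the limit $J_\nu(0)$ therefore exists, and the bound also holds for $\rho'=0$.*

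**Proof.** The difference is the integral of
$$\big(\hat\chi(\rho u)-\hat\chi(\rho'u)\big)\,e(M_g^*u\cdot\Theta_{g'}v)$$
over $u,v,g,g'$. On $\mathcal A_\lambda$ the first factor is $O(\min(1,\rho\lambda))$, and it vanishes unless $\lambda\rho'\le2$.

Factor out $\min(1,\rho\lambda)$ and apply Lemma 4.3 with $p=M_g^*u$ and $q=\Theta_{g'}v$. The product over coordinates is $O(\lambda^N)$. By (3) and Lemma 4.2 with parameters $(\lambda,1)$ and $\Omega=\{y=O(1):u\cdot y=O(1)\}$,
$$\mathcal P\lesssim K|\nu|\lambda^{n-\gamma}.$$
By (4) and Lemma 4.2 with parameters $(1,\lambda)$, $u=0$ and $\Omega$ a ball of radius $O(1/\lambda)$,
$$\mathcal Q\lesssim K|\nu|\lambda^{-n-\gamma}.$$
So $\mathcal A_\lambda$ contributes $O(K|\nu|\min(1,\rho\lambda)\lambda^{-\kappa})$. Summing over dyadic $\lambda$ proves the claim. $\square$

We must also control both residuals of a pair at once, with the second confined to an arbitrary box.

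**Proposition 4.5.** *Let $\nu$ be $K$-regular and supported in $\mathbb G_R$, and let $\rho,r_1,\dots,r_n\in(0,1]$. The set of $(g,g',v,v')\in\mathbb G^2\times\mathcal V_R^2$ with*
$$|A(g,g')v'|\le R\rho,\qquad |(A(g',g)v)_i|\le Rr_i\quad(1\le i\le n)$$
*has measure $\lesssim K|\nu|\,\rho^n\,r_1\cdots r_{n-1}\,r_n^\kappa$ with respect to $d\nu\,d\nu\,dv\,dv'$. The same holds when $v$ and $v'$ range over a bounded part of the hyperplane $v_1=1$, with its Lebesgue measure.*

**Proof.** The last assertion follows from the first by multiplying $v$ and $v'$ by scalars in $[1,2]$ and enlarging $R$.

Choose a Schwartz function $\chi_1\ge0$ which is at least $1$ on $[-R,R]^n$, with $\hat\chi_1$ supported in the unit ball. The measure in question is at most $\rho^nr_1\cdots r_n\sum_{\lambda,\mu}|I_{\lambda,\mu}|$. Here $I_{\lambda,\mu}$ is the integral of
$$\hat\chi_1(\rho u)\,\hat\chi_1(r_1w_1,\dots,r_nw_n)\,e\big(u\cdot A(g,g')v'+w\cdot A(g',g)v\big)$$
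over $u\in\mathcal A_\lambda$, $w\in\mathcal A_\mu$ and $g,g',v,v'$. On its support, $|w_i|\le\mu_i:=\min(\mu,1/r_i)$.

The phase is $p\cdot q$, where
$$p=(M_g^*u,\ \Theta_gv),\qquad q=(\Theta_{g'}v',\ M_{g'}^*w).$$
The vector $p$ depends only on $(g,u,v)$, and $q$ only on $(g',w,v')$. The last $n$ coordinates of $q$ are those of $w$. So the product over coordinates in Lemma 4.3 is $O(\lambda^N\mu^{N-n}\mu_1\cdots\mu_n)$.

To bound $\mathcal P$, fix $(g,u,v)$. By (3) and (4), $\tilde u$ lies in a set of volume $O(1)$ and $\tilde v$ in a set of volume $O(\mu^{-n})$. The element $\tilde g$ satisfies the conditions of Lemma 4.2 with
$$\Omega_u=\{y:\ y_i=O(1/\mu_i)\text{ for all }i,\ \ u\cdot y=O(1)\}.$$
Adding $\Omega_0$ only changes the constants in this set. For fixed $y$, the vectors $u\in\mathcal A_\lambda$ with $u\cdot y=O(1)$ have volume $O(\lambda^{n-1}\min(\lambda,1/|y_n|))$. Hence
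$$\int_{\mathcal A_\lambda}\operatorname{vol}(\Omega_u+\Omega_0)\,du\lesssim\frac{\lambda^{n-1}\log(2\lambda)}{\mu_1\cdots\mu_{n-1}},
\qquad
\mathcal P\lesssim K|\nu|(\lambda\mu)^{-\gamma}\frac{\lambda^n\log(2\lambda)}{\mu_1\cdots\mu_{n-1}}.$$

To bound $\mathcal Q$, fix $(g',w,v')$, which ranges over a set of measure $O(|\nu|\mu_1\cdots\mu_n)$. Then $\tilde w$ and $\tilde v'$ lie in sets of volume $O(1)$ and $O(\lambda^{-n})$. Apply Lemma 4.2 with $w$ in place of $u$, with $\lambda$ and $\mu$ interchanged, and with $\Omega$ a ball of radius $O(1/\lambda)$. This gives
$$\mathcal Q\lesssim K|\nu|(\lambda\mu)^{-\gamma}\lambda^{-n}\mu\,\mu_1\cdots\mu_n .$$

Multiplying the three factors and using $\mu_1\cdots\mu_{n-1}\le\mu^{n-1}$, we get
$$|I_{\lambda,\mu}|\lesssim K|\nu|(\lambda\mu)^{-\kappa}\mu_n\sqrt{\log(2\lambda)} .$$
The sum over $\lambda$ converges, and $\sum_\mu\mu^{-\kappa}\min(\mu,1/r_n)\lesssim r_n^{\kappa-1}$. $\square$

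## 5. Existence of small residuals

In this section we show that the density of residuals at $0$ is bounded below for regular measures.

**Theorem 5.1.** *For every $K$ there is $c=c(n,N,\kappa,K)>0$ such that $J_\nu(0)\ge c$ for every $K$-regular probability measure $\nu$ with a smooth density supported in $\mathbb G_2$.*

Put
$$D=n+d-1,\qquad k=\lceil d/2\rceil+1,\qquad \beta=k-d/2\in\{1,3/2\}.$$
Then $\beta<k\le D$. Matrix norms in the kernels below are Frobenius norms.

The source of positivity is the following lemma. It is related to the operator inequality of Chen and Siedentop [3], which extends one of Lieb. We derive it from Kac's moment formula (cf. [6]).

**Lemma 5.2.** *Let $\varphi(x,y,S)$ be a smooth probability density on $\mathbb R^D\times\mathbb R^n\times\mathbb R^{n\times D}$, supported in the ball of radius $R$. For every $k$-dimensional subspace $\Pi\subset\mathbb R^D$,*
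$$\int\!\!\int_{t\in\Pi}|t|^{-\beta}\,\|Z|_\Pi\|^{\beta-nk}\,\varphi(x,y,S)\,\varphi(x+t,\,y+St,\,S+Z)\,dt\,dZ\,dx\,dy\,dS\gtrsim1.\tag{5}$$

**Proof.** Put $\Gamma(S)=\|S\|^{\beta-nk}$ on $\mathbb R^{n\times k}$. The isotropic $\beta$-stable process $(S_s)$ on this space has potential kernel $c_0\Gamma$ with $c_0>0$ [1]. That is, if it starts at $S_0$, and $T=\int_0^\infty f(S_s)\,ds$ for a compactly supported continuous complex function $f$, then $\mathbb ET=c_0(\Gamma*f)(S_0)$. The Markov property gives
$$\mathbb E|T|^2=2c_0^2\operatorname{Re}\int\Gamma(S-S_0)f(S)\overline{(\Gamma*f)(S)}\,dS.$$
Since $\mathbb E|T|^2\ge|\mathbb ET|^2$,
$$2\operatorname{Re}\int\Gamma(S-S_0)f(S)\overline{(\Gamma*f)(S)}\,dS\ge|(\Gamma*f)(S_0)|^2.\tag{6}$$

Rotate so that $\Pi=\mathbb R^k\times\{0\}$, and integrate out the last $D-k$ columns of $Z$ and $S$. This replaces $\varphi$ by its marginal $\varphi_0(x,y,S)$, with $S\in\mathbb R^{n\times k}$. Let $f_{p,u}(S)$ be the Fourier transform of $\varphi_0$ in $(x,y)$, and write $p=(p',p'')\in\mathbb R^k\times\mathbb R^{D-k}$.

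The Fourier transform of $|t|^{-\beta}$ on $\mathbb R^k$ is a positive multiple of $|\cdot|^{\beta-k}$. By Plancherel's theorem, the left side of (5) is a positive multiple of
$$\operatorname{Re}\iiint|p'+S^*u|^{\beta-k}f_{p,u}(S)\overline{(\Gamma*f_{p,u})(S)}\,dS\,dp\,du.\tag{7}$$
This converges absolutely, because $f_{p,u}(S)$ is Schwartz in $(p,u)$ and compactly supported in $S$.

For $u\ne0$, the affine space $L=\{S_0:S_0^*u=-p'\}$ has codimension $k$, and its distance from $S$ is $|p'+S^*u|/|u|$. Since $\beta<k$, integration over $L$ gives
$$|p'+S^*u|^{\beta-k}=c_1|u|^{\beta-k}\int_L\Gamma(S-S_0)\,dS_0,\qquad c_1>0.$$
Insert this in (7), apply (6), and use the coarea formula in $p'$. We find that (7) is at least a positive multiple of
$$\iiint|u|^\beta\,\big|(\Gamma*f_{(-S_0^*u,\,p''),\,u})(S_0)\big|^2\,dS_0\,dp''\,du,$$
where $S_0$ now ranges over all of $\mathbb R^{n\times k}$.

Suppose $\|S_0\|\le1$ and that $|u|$ and $|p''|$ are small in terms of $R$. For the frequency $p=(-S_0^*u,p'')$ we then have
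$$\operatorname{Re}f_{p,u}(S)\ge\tfrac12\iint\varphi_0(x,y,S)\,dx\,dy.$$
So the convolution has modulus at least $\frac12(R+1)^{\beta-nk}$. Integrating over this region proves (5). $\square$

**Proof of Theorem 5.1.**

**Step 1: a weighted lower bound.** Let the subscript $\flat$ delete the first coordinate of a vector or the first column of a matrix. Choose $g$ with law $\nu$. Independently choose $v=(1,v_\flat)$, where $v_\flat$ has a fixed smooth density $\psi$ supported in the unit ball. Set
$$x=(v_\flat,\ Xv),\qquad y=Yv,\qquad S=\big((Y-\Xi X)_\flat,\ \Xi\big).$$
The map $(g,v_\flat)\mapsto(x,y,S,X_\flat)$ is a diffeomorphism. Hence $(x,y,S)$ has a smooth density $\varphi$, supported in a fixed ball.

Take a second pair $(g',v')$, and put $t=x'-x$ and $Z=S'-S$. Direct substitution in (1) gives
$$a:=A(g,g')v'=y'-y-St,\qquad a':=A(g',g)v=Zt-a,\tag{8}$$
$$Z=\big((A(g,g')-(\Xi'-\Xi)X')_\flat,\ \Xi'-\Xi\big).\tag{9}$$

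Let $\mathfrak m$ be the joint law of the two independent pairs, multiplied by the Dirac mass at $a=0$. This measure is well defined, because $a$ can replace the first column of $Y'$ as a coordinate. It is the weak limit obtained by replacing the Dirac mass with normalized indicators of shrinking dilates of any fixed centered ellipsoid. Integrating over the scalar multiples of $v'$ by $[1,2]$ shows that
$$|\mathfrak m|\lesssim J_\nu(0).\tag{10}$$

Average (5) over uniformly distributed $\Pi$. In polar coordinates this replaces integration over $\Pi$ by integration over $\mathbb R^D$ with weight proportional to $|t|^{k-D}$, with $\Pi$ now uniform among the subspaces containing $t$. Since $k-D-\beta=1-N/2$, we obtain
$$\int|t|^{1-N/2}\ \mathbb E_{\Pi\ni t}\|Z|_\Pi\|^{\beta-nk}\,d\mathfrak m\gtrsim1.\tag{11}$$
We will show that the singular part of this weight contributes little.

**Step 2: dyadic decomposition.** Let $R_1$ be a fixed bound for $|t|$ and $\|Z\|$. Let $\sigma$ and $\tau$ range over $1,\frac12,\frac14,\dots$. Given $\tau$, define the *type* $s=(s_1\ge\dots\ge s_n)$ of $Z$ as follows: $s_i$ is the least dyadic number in $[\tau,1]$ such that the $i$th singular value of $Z$ is at most $R_1s_i$. Write $\bar s=s_1\cdots s_n$.

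A uniform $\Pi\ni t$ is spanned by $t$ and $k-1$ independent uniform points of the unit ball. Each such point $z$ satisfies $|Zz|\le R_1\tau$ with probability $O(\tau^n/\bar s)$. Therefore
$$\mathbb P_{\Pi\ni t}\big(\|Z|_\Pi\|\le R_1\tau\big)\lesssim(\tau^n/\bar s)^{k-1}.$$
This probability is zero unless $|Zt|\le R_1\tau|t|$. On the support of $\mathfrak m$, we have $Zt=a'$ by (8). Decomposing (11) according to the sizes of $|t|$ and $\|Z|_\Pi\|$ thus gives
$$1\lesssim\sum_{\sigma,\tau,s}\sigma^{1-N/2}\,\tau^{\beta-n}\,\bar s^{\,1-k}\ \mathfrak m(E_{\sigma,\tau,s}).\tag{12}$$
Here $E_{\sigma,\tau,s}$ is the part of the support of $\mathfrak m$ where $|t|\le R_1\sigma$, $|a'|\le R_1^2\sigma\tau$, and $Z$ has type $s$.

**Step 3: rescaling.** We claim that
$$\mathfrak m(E_{\sigma,\tau,s})\lesssim K\Big(\prod_{i<j}\frac{s_i}{s_j}\Big)(\sigma\bar s)^{\gamma-1}\Big(\prod_{i<n}\frac\tau{s_i}\Big)\Big(\frac\tau{s_n}\Big)^\kappa.\tag{13}$$

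For an orthogonal $n\times n$ matrix $P$, put $C_P=P\operatorname{diag}(s)$. If $Z$ has type $s$ and $P_0$ is its matrix of left singular vectors, then $C_{P_0}^{-1}Z=O(1)$. The same holds for $P=P_0e^W$ whenever $W$ is skew symmetric with $|W_{ij}|\le c\,s_j/s_i$ for $i<j$, because $\operatorname{diag}(s)^{-1}W\operatorname{diag}(s)$ is then bounded. For a small constant $c$, these $P$ have Haar measure $\gtrsim\prod_{i<j}s_j/s_i$.

By Fubini's theorem, we may therefore fix $C=C_P$ and restrict to the part of $E_{\sigma,\tau,s}$ where $C^{-1}Z=O(1)$, at the cost of the first product in (13).

Cover the range of $v$ by $O(\sigma^{1-n})$ balls of radius $\sigma$ in the hyperplane $v_1=1$. Fix one, with center $v_0$. Since $t=O(\sigma)$, we also have $v'-v_0=O(\sigma)$. Define $B$ by $Bv_0=\sigma e_1$ and $Be_i=e_i$ for $i\ge2$. Then $\det B=\sigma$.

We next check that
$$g^{-1}g'\in\alpha_{B,C}(\mathbb G_{O(1)}).\tag{14}$$
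Write $A=A(g,g')$. The bound on $t$ gives $(X'-X)v_0=O(\sigma)$. Equation (9) shows that $C^{-1}(\Xi'-\Xi)$ and $C^{-1}A_\flat$ are bounded. Finally $Av'=0$, so
$$C^{-1}Av_0=C^{-1}A_\flat(v_0-v')_\flat=O(\sigma).$$
Thus $(X'-X)B^{-1}$, $C^{-1}(\Xi'-\Xi)$ and $C^{-1}AB^{-1}$ are all bounded, which is (14).

Write $\alpha=\alpha_{B,C}$, and choose a maximal family of disjoint cells $g_l\alpha(\mathbb G_1)$. For a sufficiently large constant $R_2$, every pair satisfying (14) lies in a common set $g_l\alpha(\mathbb G_{R_2})$. These sets have bounded overlap, by comparison of Haar volumes.

Let $\nu_l$ be the measure on $\mathbb G_{R_2}$ obtained by pulling back $\nu$ under $\tilde g\mapsto g_l\alpha(\tilde g)$. Then $\sum_l|\nu_l|\lesssim1$, and each $\nu_l$ is $K(\sigma\bar s)^\gamma$-regular.

Put $\tilde v=Bv/\sigma$ and $\tilde v'=Bv'/\sigma$. These are bounded vectors with first coordinate $1$, and
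$$dv\,dv'=\sigma^{2n-2}\,d\tilde v\,d\tilde v'.$$
By (2), the rescaled residuals satisfy $a=\sigma C\tilde a$ and $a'=\sigma C\tilde a'$. In particular, $\tilde a'_i=O(\tau/s_i)$.

Approximate the Dirac mass by the normalized indicator of $\{a:|\tilde a|\le\rho\}$, an ellipsoid of volume comparable to $\sigma^n\bar s\rho^n$. The remaining conditions can be made open by increasing constants, so upper bounds pass to the weak limit. Proposition 4.5, with $r_i=\tau/s_i$, shows that the contribution of $v_0$ and $l$ is
$$\lesssim\frac{\sigma^{2n-2}}{\sigma^n\bar s}\,K(\sigma\bar s)^\gamma\,|\nu_l|\Big(\prod_{i<n}\frac\tau{s_i}\Big)\Big(\frac\tau{s_n}\Big)^\kappa .$$
Summing over $l$ and the $O(\sigma^{1-n})$ choices of $v_0$ proves (13).

**Step 4: summation.** We have $\prod_{i<j}s_i/s_j=\prod_i s_i^{\,n+1-2i}$ and $\gamma-k=n-\beta+\kappa$. By (13), each term of (12) is
$$\lesssim K(\sigma\tau)^\kappa\Big(\frac\tau{s_n}\Big)^{\beta-1}\prod_{i<n}s_i^{\,2(n-i)-\beta+\kappa}\ \le\ K(\sigma\tau)^\kappa .$$
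The last inequality uses $1\le\beta\le2$ and $\tau\le s_i\le1$.

For each $\tau$ there are $O(\log^n(2/\tau))$ types, so these bounds are summable. We can thus choose $\theta>0$, depending only on $n,N,\kappa,K$, so that the terms with $\sigma\tau<\theta$ account for at most half of the lower bound in (12). The finitely many other terms sum to $O_\theta(|\mathfrak m|)$. Hence $|\mathfrak m|$ is bounded below, and (10) completes the proof. $\square$

## 6. The size of a library

The upper bound needs neither a common decoder nor independence of the columns of the $M_i$.

**Theorem 6.1.** *Let $n\ge2$, $N>2n$ and $b,\eta>0$. There is a constant $C=C(n,N,b,\eta)$ such that every library of $n\times N$ matrices with norms at most $b$ and margin at least $\delta\in(0,1]$ has size at most $C\delta^{-N/2-\eta}$.*

**Proof.** Put $\gamma_1=N/2+\eta$, and choose $\kappa<\min(\eta,1/2)$, so that $\gamma<\gamma_1$. By Lemma 2.3(1), it suffices to find $L$ such that every subset of $\mathbb G_1$ with $U\ge2$ elements and margin $\delta>0$ satisfies
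$$U\le L\delta^{-\gamma_1}.\tag{15}$$

Suppose there is no such $L$. For each integer $L\ge1$, choose a counterexample $\Sigma$ with $U$ minimal. Among these, choose one whose margin $\delta$ is more than half the supremum of their margins. Margins in $\mathbb G_1$ are bounded, so this is possible, and $U\to\infty$ as $L\to\infty$.

Let $Q$ be a cell containing at least two points of $\Sigma$. By (2), the set $\Sigma\cap Q$ rescales to a subset of $\mathbb G_1$ with margin at least $\delta/|Q|$. If $\Sigma\not\subset Q$, the minimality of $U$ gives
$$\#(\Sigma\cap Q)\le L(\delta/|Q|)^{-\gamma_1}<U|Q|^{\gamma_1}.$$
If $\Sigma\subset Q$, the choice of $\delta$ forces $|Q|\ge1/2$. The uniform probability measure $\nu_L$ on $\Sigma$ therefore satisfies, for every cell,
$$\nu_L(Q)\le\min\big(1,(2|Q|)^{\gamma_1}\big)+1/U.$$
So it is $(2^\gamma,\rho_L)$-regular, where $\rho_L=U^{-1/\gamma}$.

We claim that $J_{\nu_L}(\rho_L)\to0$. The diagonal pairs contribute $O(\rho_L^{-n}/U)$, which tends to $0$ because $\gamma>n$. For distinct $g,g'\in\Sigma$, the matrix $A(g,g')$ is bounded and has determinant at least $\delta$ in absolute value. Hence, for $v\in\mathcal V_3$,
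$$|A(g,g')v|/\rho_L\gtrsim\delta/\rho_L\ge U^{1/\gamma-1/\gamma_1}.$$
The rapid decay of $\chi$ makes the contribution of these pairs tend to $0$ as well.

Pass to a weakly convergent subsequence $\nu_L\to\nu$. Cells are open, so $\nu$ is a $2^\gamma$-regular probability measure on the closure of $\mathbb G_1$. Proposition 4.4 and the claim give
$$J_\nu(\rho)\lesssim\rho^\kappa\qquad(0<\rho\le1).$$

Let $\nu^\varepsilon$ be the average of the left translates of $\nu$ against a smooth probability density supported in $\mathbb G_\varepsilon$. Left translation preserves cells and their sizes, so $\nu^\varepsilon$ is still $2^\gamma$-regular. It has a smooth density, supported in $\mathbb G_2$ for small $\varepsilon$. Theorem 5.1 and Proposition 4.4 give
$$c\le J_{\nu^\varepsilon}(0)\le J_{\nu^\varepsilon}(\rho)+O(\rho^\kappa),$$
with constants independent of $\varepsilon$ and $\rho$. Letting $\varepsilon\to0$ yields $c\lesssim\rho^\kappa$ for every $\rho\in(0,1]$, a contradiction. This proves (15). $\square$

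Combining Theorems 3.1 and 6.1 gives the following.

**Corollary 6.2.** *Let $n\ge2$, and let $N\ge3n$ be a multiple of $n$. Let $G_0$ be dual to $F$, with an $n\times N$ $n$-erasure recovery matrix $M_0$. In any fixed bounded neighborhood of $(G_0,M_0)$, the largest fingerprint library for $F$ with margin at least $\delta$ has size*
$$\delta^{-N/2+o(1)}\qquad(\delta\to0).$$

## 7. Concluding remarks

For real frames of integer redundancy at least three, with $n\ge2$ and fingerprints of $n$ rows, we have determined the growth exponent of the libraries proposed in [8]. It depends only on the frame length, and it can be attained while keeping the stability of any given encoder and recovery matrix up to an arbitrarily small change.

The results are asymptotic for fixed dimensions, and we have not estimated the constants. They concern the identification of honest senders and do not address deliberate forgery.

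Two questions remain open. When $n$ does not divide $N$, we know only that the exponent lies between $\frac n2\lfloor N/n\rfloor$ and $N/2$. Also, one can define the margin by the least singular value of $M_iG_j^*$ instead of its determinant. Theorem 3.1 holds for that margin too, since the least singular value of a bounded matrix is at least a constant times the absolute value of its determinant. Our proof of Theorem 6.1 uses the multiplicativity of the determinant in (2), and it does not give the corresponding upper bound.
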